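\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\Prob}[1]{\mathbb{P}\left(#1\right)}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\md}{\,\mathrm{d}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calB}{\mathcal{B}}
\newcommand{\calO}{\mathcal{O}}

\title{Optimal compression of insurance portfolios and of sums of independent random variables with differing upper bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The loss on an insurance portfolio is a sum of many independent claims of differing sizes. We determine how much of the portfolio must be retained to reproduce the distribution of this sum when the claims have fixed, but arbitrary, amounts. If the claim probabilities are bounded away from $0$ and $1$, then $2^{\sqrt{2\log_2(1/\epsilon)}}$ of the risks, each repeated a suitable number of times, reproduce the whole distribution function to within $\epsilon$. This count, given up to a power of $\log(1/\epsilon)$, depends on neither the size of the portfolio nor the amounts insured. To the same precision, no summary of any kind can use fewer bits. In particular, we obtain the metric entropy of weighted Bernoulli and Rademacher sums. We also find the sharp dependence on the smallest claim probability, and show that for unrestricted probabilities the count becomes $1/\epsilon$, again up to logarithms. The compressed portfolios give conservative prediction intervals for return levels whose excess coverage can be made arbitrarily small.
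\end{abstract}

\section{Introduction}

Flood insurers estimate return levels by simulating, for each of thousands of hypothetical years, the losses at a very large number of properties. Given the flood events, each yearly total is a sum of independent random variables with known distributions and widely differing upper bounds. Simulating every term of every sum is slow.

\citet{BS} replace each year's portfolio by a few summary statistics: the largest upper bound and the sums $\sum_i\sigma_i^2c_i^j$, $j=0,1,2$, where $\sigma_i^2$ and $c_i$ are the variance and upper bound of the $i$th centred loss. They then simulate from the distribution implied by a Bennett-type inequality in these statistics. The saving is very large, but their prediction intervals are between $1.5$ and $5.1$ times as wide as those from the full simulation. Higher powers of the $c_i$ tighten their inequality, though only up to a limit which they quantify.

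This raises a more basic question. \emph{How small can a summary of a heterogeneous portfolio be, if it must determine the distribution of the total to a prescribed accuracy?}

\subsection{Compressing a portfolio}

A \emph{portfolio} is a list $Z_1,\dots,Z_n$ of independent real random variables, called \emph{risks}, with total $T=\sum_iZ_i$. A \emph{fixed-amount} risk has the form $Z_i=b_iI_i$, where $b_i>0$, $I_i\sim\mathsf{Bernoulli}(p_i)$ and $0<p_i<1$. This is the classical model for life insurance, and the one in Section 3.1 of \citet{BS}. More generally, a risk is \emph{$p$-discrete} if it takes finitely many values, one of which is $0$, each with probability at least $p$.

For a vector $w$ of non-negative integers, let $T_w$ be the total of the portfolio that contains $w_i$ independent copies of $Z_i$ for each $i$. A \emph{compression of size $m$} is a variable $a+T_w$, where $a$ is a constant and at most $m$ of the $w_i$ are non-zero. Its \emph{error} is $\rho(T,a+T_w)$, where
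\[
\rho(X,Y)=\sup_x|\Prob{X\le x}-\Prob{Y\le x}|
\]
is the Kolmogorov distance. For fixed-amount risks, one simulation of a compression needs at most $m$ binomial draws.

Throughout, $\log$ has base $2$, $\ln$ is the natural logarithm, and $C$ denotes an absolute constant whose value may change between occurrences.

\subsection{Moment matching and sparse covers}

When all the amounts are equal, the problem is well understood. \citet{DP} showed that matching $\calO(\log(1/\epsilon))$ suitable moments gives an error of $\epsilon$, and \citet{DKSb} showed that $\calO(\log(1/\epsilon))$ distinct probabilities suffice. The closest earlier result is that of \citet{DKSa}, who treat risks with values in $\{0,\dots,k-1\}$. For small $\epsilon$ and large $n$, they show that the smallest $\epsilon$-cover of the possible laws of $T$, in total variation, has size $n(1/\epsilon)^{\Theta(k\log(1/\epsilon))}$. \citet{DLS} allow arbitrary integer values, but only a bounded number of them across the whole portfolio.

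For arbitrary real amounts, the guarantees of which we are aware need a number of parameters that is polynomial in $1/\epsilon$. One can round the amounts to a grid, tabulate quantiles, or keep the largest risks and approximate the remainder by a normal variable, as in the critical-index method of \citet{Servedio}. \citet{RG} study a numerical compression of such sums by tensor networks.

\subsection{Our contribution}

Let $\mathcal E(m,p)$ be the smallest achievable error for compressions of size $m$, in the worst case over all fixed-amount portfolios with $p\le p_i\le1-p$. We prove that, uniformly in $m\ge4$ and $1/m\le p\le1/2$,
\begin{equation}\label{eq.rate}
\log\frac1{\mathcal E(m,p)}=\frac12\log m\,\bigl\{\log(mp)+\calO(\log\log m)\bigr\}.
\end{equation}
For fixed $p$, the number of risks needed is therefore smaller than any power of $1/\epsilon$. In contrast to the case of equal amounts, it is larger than any power of $\log(1/\epsilon)$.

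The proofs use several known ideas. Taylor expansion of the log-characteristic function where that function is large follows \citet{DKSa}, and our lower bound separates laws by multivariate moments, in the spirit of \citet{DKSc}. The link between concentration and additive structure of low rank is the subject of inverse Littlewood--Offord theory \citep{AZ,TV,NV}; for dissociated sets and Riesz products see also \citet{Chang}. We remove maximal dissociated sets repeatedly, as \citet{NI} remove spanning forests. We also use the sparse integer solutions of \citet{ES} and the bound on integer weights of \citet{MTT}. The new step is a trade-off between the dimension of the set of relevant frequencies and the number of cumulants that must be matched there, together with a construction showing that this trade-off is exact.

Section \ref{sec.theory} states the results and Section \ref{sec.return} applies them to return levels. Section \ref{sec.discussion} discusses their limitations. Proofs are in the appendices.

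\section{Compression allowing for different support}\label{sec.theory}

\subsection{The upper bound}

The main theorem rests on the following lemma for integer-valued risks. The lemma and the theorem are proved in Appendix \ref{app.upper}.

\begin{lemma}\label{lem.core}
Let $\lambda\ge10$, $K\ge2$ and $D\ge2$ be integers with $K^D\le2^\lambda$. Suppose that the risks are $p$-discrete and integer valued, with $|Z_i|\le W$, where $W\ge1$ and $nW\le2^\lambda$. Then there is a $w$ with $\sum_iw_i=n$ and at most $C(\lambda^5K^2/p+\lambda2^D)$ non-zero entries such that
\[
\rho(T,T_w)\le C\lambda^2K^{2-D}.
\]
\end{lemma}

Ignoring powers of $\lambda$, a budget of $m$ risks allows $K=\sqrt{mp}$ and $D=\log m$. This is the origin of \eqref{eq.rate}. The restrictions on $n$ and on the values of the risks can then be removed.

\begin{theorem}\label{thm.upper}
Let $m\ge4$ and $1/m\le p\le1/2$. Every portfolio of $p$-discrete risks has a compression of size $m$ with error at most
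\[
\left\{\frac{mp}{(\log m)^C}\right\}^{-\frac12\log m}.
\]
If $n\le m^{6\log m}$, the compression can be chosen with $a=0$ and $\sum_iw_i=n$.
\end{theorem}

\subsection{No summary does better}

The lower bound holds even if a small horizontal error is allowed. Recall that the L\'evy distance between distribution functions $F$ and $G$ is the infimum of those $h>0$ for which $G(x-h)-h\le F(x)\le G(x+h)+h$ for all $x$. It is at most the Kolmogorov distance. We apply it to totals \emph{standardised} to have mean $0$ and variance $1$.

\begin{theorem}\label{thm.lower}
There is an absolute constant $C$ with the following property. Let $m\ge4$, $1/m\le p\le1/2$ and $\epsilon=\{mp(\log m)^C\}^{-\frac12\log m}$. There is a collection of more than $2^m$ fixed-amount portfolios, with all amounts in $[1,2]$, one common claim probability in $[p,1/2]$, and a common mean and variance, such that:
\begin{enumerate}
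\item[(i)] any two of the standardised totals are at L\'evy distance more than $2\epsilon$;
\item[(ii)] for at least one of the portfolios, every compression of size $m$ has error more than $\epsilon$.
\end{enumerate}
\end{theorem}

Theorem \ref{thm.upper} and part (ii) give \eqref{eq.rate}. By part (i), no summary of $m$ bits, however it is computed or decoded, achieves accuracy $\epsilon$ for all these portfolios. Inverting the rate gives the following.

\begin{corollary}\label{cor.entropy}
Fix $p\in(0,1/2]$ and consider all fixed-amount portfolios with $p\le p_i\le1-p$. Let $m(\epsilon)$ be the least $m$ such that each has a compression of size $m$ with error at most $\epsilon$. Let $\mathcal N(\epsilon)$ be the least number of L\'evy balls of radius $\epsilon$ that cover their standardised totals. As $\epsilon\to0$, both $\log m(\epsilon)$ and $\log\log\mathcal N(\epsilon)$ equal
\[
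\sqrt{2\log(1/\epsilon)}+\calO(\log\log(1/\epsilon)).
\]
\end{corollary}

When $p=1/2$, the standardised totals are exactly the Rademacher sums $\sum_i\pm a_i$ with $\sum_ia_i^2=1$.

\subsection{Rare claims, smooth claims and moments}

With no restriction on the probabilities, compression independent of $n$ is still possible, but at a different rate.

\begin{theorem}\label{thm.rare}
Let $m\ge4$. Every fixed-amount portfolio has a compression of size $m$ with error at most $(\log m)^C/m$. For some fixed-amount portfolio, every compression of size $m$ has error at least $1/\{2e(m+1)\}$.
\end{theorem}

The obstruction in Theorem \ref{thm.lower} is arithmetic, and it disappears when the claim sizes are smooth. Write $\phi_X(\theta)=\E[e^{2\pi\ii\theta X}]$.

\begin{proposition}\label{prop.smooth}
Let $0<\epsilon\le p\le1/2$. Suppose that $|Z_i|\le b_i$, with $b_i>0$, and that $|\phi_{Z_i}(\theta)|\le\exp\{-p\min(1,b_i^2\theta^2)\}$ for all $i$ and $\theta$. Then there is a compression of size $C\{p^{-1}\log(1/\epsilon)+\log^2(1/\epsilon)\}$ with error at most $C\epsilon$.
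\end{proposition}

This covers the flood model, in which $Z_i=b_iI_iV_i$ for an independent beta-distributed damage ratio $V_i$. Indeed, $1-|\phi_{V_i}(u)|\ge\gamma_i\min(1,u^2)$ for some $\gamma_i>0$ that depends only on the beta parameters, so any $p\le\min_ip_i\gamma_i$ will do.

Finally, power sums cannot attain the rate \eqref{eq.rate}. For three-valued risks, \citet{DKSa} observed that moments miss periodic structure. The same happens for fixed amounts.

\begin{proposition}\label{prop.moments}
For all large $J$ there are two fixed-amount portfolios, with every $p_i=1/2$, whose totals have the same first $J$ moments and are at Kolmogorov distance at least $1/(5J^2)$.
\end{proposition}

\section{Conservative bounds on return levels}\label{sec.return}

Consider $n_y$ independent yearly totals. An estimated return level is one of their order statistics; let $F$ be its distribution function. Replace each total by a compression with error at most $\delta/n_y$, and let $\widetilde F$ be the distribution function of the same order statistic after the replacement.

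Whether an order statistic is at most $x$ depends only on which totals are at most $x$. These are $n_y$ independent events, and the probability of each changes by at most $\delta/n_y$. Hence $|F-\widetilde F|\le\delta$ and, for $2\delta<u<1-2\delta$,
\[
F^{-1}(u-2\delta)\le\widetilde F^{-1}(u-\delta)\le F^{-1}(u)\le\widetilde F^{-1}(u+\delta)\le F^{-1}(u+2\delta).
\]
Thus $[\widetilde F^{-1}(0.025-\delta),\widetilde F^{-1}(0.975+\delta)]$ contains the exact central prediction interval of level $0.95$, and lies inside the one of level $0.95+4\delta$. The same compressions serve for every return period.

For $p$-discrete risks with $p$ fixed, each year needs only $(n_y/\delta)^{o(1)}$ distinct risks. Under the conditions of Proposition \ref{prop.smooth} it needs $\calO(\log^2(n_y/\delta))$. If $\widetilde F$ is estimated by simulation, the usual Monte Carlo error remains.

\section{Discussion}\label{sec.discussion}

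We have found, up to logarithmic factors, how many risks are needed to reproduce the loss distribution of a fixed-amount portfolio. When the probabilities are bounded away from $0$ and $1$, a reweighted part of the portfolio is essentially as economical as any other summary. The hardest portfolios do not need a wide range of insured values: a factor of two is enough.

Our upper bounds are existence results. We do not give an efficient algorithm for finding the multiplicities, which come from a pigeonhole argument. The constants and powers of $\log m$ are also too large for the bounds to be used numerically on present-day portfolios. They identify the best possible rate, and are not a replacement for the procedure of \citet{BS}.

Two questions remain open. The first is whether the rate \eqref{eq.rate} can be attained in polynomial time. The second is whether Theorem \ref{thm.rare} holds for arbitrary independent real random variables.

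\appendix

\section{Preliminary results}

Let $Q(X,h)=\sup_x\Prob{x\le X\le x+h}$, so that $Q(X,kh)\le kQ(X,h)$ for positive integers $k$. We use the Berry--Esseen theorem and the Kolmogorov--Rogozin and Esseen inequalities \citep{Petrov}. The last two state that, for independent $X_i$ and $h>0$,
\begin{equation}\label{eq.conc}
Q\Bigl(\sum_iX_i,h\Bigr)\le C\Bigl[\sum_i\{1-Q(X_i,h)\}\Bigr]^{-1/2},\qquad
Q(X,h)\le Ch\int_0^{1/h}|\phi_X(\theta)|\md\theta.
\end{equation}
The distance $\rho$ is subadditive over independent sums, so parts of a portfolio may be compressed separately. Also, if $X$ is independent of $(U,U')$, then conditioning on $(U,U')$ gives
\begin{equation}\label{eq.shift}
\rho(X+U,X+U')\le Q(X,h)+\Prob{|U-U'|>h}.
\end{equation}

\begin{lemma}\label{lem.match}
Let $\mathcal F$ be an $N$-dimensional real or complex space of continuous functions on a compact set, with $N\ge1$.
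\begin{enumerate}
\item[(i)] There are points $\theta_1,\dots,\theta_N$ and functions $f_l\in\mathcal F$ with $|f_l|\le1$ such that $f=\sum_lf(\theta_l)f_l$ for every $f\in\mathcal F$.
\item[(ii)] Let $P_1,\dots,P_n\in\mathcal F$ satisfy $|P_i|\le1$, and let $0<\tau\le1$. There are non-negative integers $w_i$ with sum $n$, at most $CN\log(2Nn/\tau)$ of them non-zero, such that $|\sum_i(w_i-1)P_i|\le\tau$ everywhere.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (i) is Auerbach's construction. Take a basis $(g_r)$, choose the points to maximise $|\det(g_r(\theta_l))|$, and apply Cramer's rule.

For (ii) we follow \citet{ES}. Put $M=\lceil2Nn/\tau\rceil$. Round the real and imaginary parts of the $P_i(\theta_l)$ to the nearest multiples of $1/M$, obtaining $a_i\in[-1,1]^{2N}$. Among the non-negative integer solutions of $\sum_iw_i(1,a_i)=\sum_i(1,a_i)$, choose one with the smallest support, of size $h$.

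Suppose that two different subsets of the support gave the same sum of the vectors $(1,a_i)$. We could take them disjoint and non-empty, and move multiplicity from one to the other until an entry vanished. This contradicts minimality. Hence $2^h\le(h+1)(2hM+1)^{2N}$, which gives the bound on $h$. Finally, $|\sum_i(w_i-1)P_i(\theta_l)|\le2n/M\le\tau/N$ for each $l$, and (i) applies.
\end{proof}

\begin{lemma}\label{lem.taylor}
Let $K,k\ge2$ be integers, and let $Y_1,\dots,Y_n$ be random variables with $|Y_i|\le1/(120K)$. Put $\psi_i=\E[e^{2\pi\ii Y_i}]$ and $P_i=\sum_{r=1}^k\kappa_r(Y_i)(2\pi\ii)^r/r!$, where $\kappa_r$ is the $r$th cumulant. Then $|P_i|\le1$ and, for all non-negative integers $w_i$,
\[
\Bigl|\prod_i\psi_i^{w_i}-\prod_i\psi_i\Bigr|\le K^{1-k}+\Bigl|\sum_i(w_i-1)P_i\Bigr|.
\]
\end{lemma}

\begin{proof}
Let $v_i=\mathsf{Var}[Y_i]$. For complex $|z|\le60K$ we have $|z(Y_i-\E Y_i)|\le1$, so
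\[
|\E[e^{z(Y_i-\E Y_i)}]-1|\le\tfrac34|z|^2v_i\le\tfrac3{16}.
\]
The logarithm of this expectation is therefore analytic, with modulus at most $|z|^2v_i$. By Cauchy's estimate, $\psi_i=e^{L_i}$ with $L_i=\sum_{r\ge1}\kappa_r(Y_i)(2\pi\ii)^r/r!$, and the term of order $r\ge2$ has modulus at most $4\pi^2v_i(9K)^{2-r}$.

The first term is imaginary, with modulus at most $\pi/120$, and the second is $-2\pi^2v_i$. Summing geometric series gives
\[
|P_i|\le1,\qquad\operatorname{Re}P_i\le-\pi^2v_i,\qquad|L_i-P_i|\le\tfrac12K^{1-k}(-\operatorname{Re}P_i).
\]
Put $L=\sum_iw_iL_i$, $P=\sum_iw_iP_i$ and $y=-\operatorname{Re}P\ge0$. Both $L$ and $P$ have real part at most $-y/2$, so
\[
|e^L-e^P|\le\tfrac12K^{1-k}ye^{-y/2}\le\tfrac12K^{1-k}.
\]
Apply this to $w$ and to $(1,\dots,1)$, and use the fact that $\exp$ is $1$-Lipschitz on the left half-plane.
\end{proof}

\begin{lemma}\label{lem.small}
Let $T$ be the total of a portfolio with all $|Z_i|\le b$, where $b>0$, and let $X$ be independent of it. There is a compression $T'$ of size $1$ such that $\rho(X+T,X+T')\le CQ(X,b)^{2/5}$.
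\end{lemma}

\begin{proof}
Put $\epsilon=Q(X,b)^{2/5}$ and $\sigma^2=\mathsf{Var}[T]$. If $\sigma\ge b/\epsilon$, take enough copies of one non-degenerate risk to give a variance in $[\sigma^2,\sigma^2+b^2]$, and shift their sum to have mean $\E T$. By the Berry--Esseen theorem, both this sum and $T$ are within $C\epsilon$ of $\mathsf N(\E T,\sigma^2)$. Otherwise take $T'=\E T$, and apply \eqref{eq.shift} and Chebyshev's inequality with $h=b\epsilon^{-3/2}$.
\end{proof}

\section{Proofs of Lemma \ref{lem.core} and Theorem \ref{thm.upper}}\label{app.upper}

Write $\|u\|$ for the distance from $u$ to the nearest integer. If $x\ne0$ is a value of a $p$-discrete risk $Z$, then
\begin{equation}\label{eq.decay}
|\phi_Z(\theta)|\le1-2p+2p|\cos\pi\theta x|\le\exp(-8p\|\theta x\|^2),
\end{equation}
because $|\cos\pi u|\le1-4\|u\|^2$.

A \emph{signed sum} of a list of numbers is a linear combination with coefficients in $\{-1,0,1\}$. The \emph{gap} of the list is the least modulus of a signed sum whose coefficients are not all zero; the empty list has infinite gap. The list is \emph{dissociated} if its gap is positive. A \emph{family} is a list formed by choosing some distinct risks and one value of each.

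\subsection{Proof of Lemma \ref{lem.core}}

Put $s=2\lambda$ and $R=6sK\ge120K$. A dissociated list of $r$ integers in $[-W,W]$ has distinct subset sums, so $2^r\le rW+1$. Hence $r\le s$.

\medskip\noindent\emph{Step 1: risks that are kept unchanged.}
Choose a maximal dissociated family and remove its risks from consideration. Do this $\lceil\lambda sR^2/p\rceil$ times. The set $H$ of removed risks has at most $C\lambda^5K^2/p$ members, and we set $w_i=1$ for $i\in H$. If no risks remain, we are done. Otherwise let $A$ be the set of all values of the remaining risks, and define the compact set
\[
\calB=\{\theta\in[0,1/2]:\|\theta x\|\le1/R\text{ for all }x\in A\}.
\]
By maximality, each $x\in A$ is a signed sum of each removed family. So, if $\theta\in[0,1/2]\setminus\calB$, each removed family $(x_l)$ satisfies $\sum_l\|\theta x_l\|>1/R$, and hence $\sum_l\|\theta x_l\|^2\ge1/(sR^2)$. By \eqref{eq.decay}, $\prod_{i\in H}|\phi_{Z_i}(\theta)|\le2^{-\lambda}$. Whatever the other multiplicities,
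\begin{equation}\label{eq.off}
|\phi_T-\phi_{T_w}|\le2^{1-\lambda}\quad\text{on }[0,1/2]\setminus\calB.
\end{equation}

\noindent\emph{Step 2: large dimension forces small measure.}
For $\theta\in\calB$ and $x\in A$, let $\eta_x(\theta)\in[-1/R,1/R]$ be $\theta x$ minus its nearest integer. This defines a continuous map $\eta:\calB\to\mathbb R^A$. For $j\ge1$, let $\calB_j=\calB\cap[0,2^{-j}]$, and let $d_j$ be the dimension of the linear span of $\eta(\calB_j)$.

First, $d_j\le s$. Indeed, each $x\in A$ is a signed sum $\sum_ye_yy$ of a fixed maximal dissociated subset of $A$. Then $\eta_x-\sum_ye_y\eta_y$ is an integer of modulus at most $(s+1)/R<1$, so it is zero.

Next, we claim that the Lebesgue measure of $\calB_j$ satisfies
\begin{equation}\label{eq.measure}
|\calB_j|\le3sK^{1-d_j}2^{-j}.
\end{equation}
Write $d=d_j$; the claim is trivial if $d=0$. Apply Lemma \ref{lem.match}(i) to the span of the functions $\eta_x$ on $\calB_j$. It gives $\theta_1,\dots,\theta_d\in\calB_j$ such that the $\eta(\theta_l)$ form a basis in which every member of $\eta(\calB_j)$ has coordinates in $[-1,1]$. Consider the translates
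\[
\calB_j+3\sum_{l=1}^du_l\theta_l,\qquad u\in\{0,\dots,K-1\}^d.
\]
If the translates for $u$ and $u'$ meet, then for some $\theta,\theta'\in\calB_j$ the vector
\[
\eta(\theta)-\eta(\theta')+3\sum_l(u_l-u_l')\eta(\theta_l)
\]
has integer entries. These entries have modulus at most $3sK/R<1$, so the vector is zero. Taking coordinates gives $3|u_l-u_l'|\le2$, so $u=u'$. The $K^d$ translates are thus disjoint. They lie in $[0,3sK2^{-j}]$, which proves \eqref{eq.measure}.

\medskip\noindent\emph{Step 3: matching $D-d$ cumulants in dimension $d$.}
For each value $d\le D-2$ taken by the $d_j$, let $\calB^{(d)}$ be the largest $\calB_j$ with $d_j=d$. For $i\notin H$ and $\theta\in\calB^{(d)}$, define $P_i(\theta)$ as in Lemma \ref{lem.taylor}, with $Y_i=\eta_{Z_i}(\theta)$ and $k=D-d$. Note that $\psi_i=\phi_{Z_i}(\theta)$.

Each $P_i$ is a polynomial of degree at most $D-d$ in $\eta(\theta)$, and $\eta(\theta)$ lies in a space of dimension $d$. On $\calB^{(d)}$, the $P_i$ therefore span a space of dimension at most $\binom Dd$. On the disjoint union of copies of the sets $\calB^{(d)}$, they span a space of dimension at most $2^D$.

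Lemma \ref{lem.match}(ii), with $\tau=2^{-\lambda}\le K^{-D}$, now supplies $w_i$ for $i\notin H$. They have sum $n-|H|$, and at most $C\lambda2^D$ are non-zero. By Lemma \ref{lem.taylor},
\begin{equation}\label{eq.on}
|\phi_T-\phi_{T_w}|\le2K^{1+d_j-D}\quad\text{on }\calB_j.
\end{equation}
This also holds when $d_j\ge D-1$, since the right-hand side is then at least $2$.

\medskip\noindent\emph{Step 4: inversion.}
The difference between the two distribution functions is a finitely supported sequence on $\mathbb Z$, with Fourier transform $(\phi_T-\phi_{T_w})/(1-e^{2\pi\ii\theta})$. Thus
\[
\rho(T,T_w)\le\frac12\int_0^{1/2}|\phi_T(\theta)-\phi_{T_w}(\theta)|\frac{\md\theta}\theta.
\]
Since $|\phi_T-\phi_{T_w}|\le4\pi nW\theta$, the range $\theta\le2^{-2\lambda}$ contributes at most $2\pi2^{-\lambda}$. The dimension cancels in the product of \eqref{eq.measure} and \eqref{eq.on}. With \eqref{eq.off}, this shows that each interval $[2^{-j-1},2^{-j}]$ contributes at most $6sK^{2-D}+2^{-\lambda}$. Summing over $1\le j<2\lambda$ completes the proof.\qed

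\subsection{Proof of Theorem \ref{thm.upper}}

Put $\ell=\lceil\log m\rceil$ and $\epsilon=2^{-\ell^2}\le p$. We may assume that $n>m$. We may also assume that $mp$ exceeds any prescribed absolute power of $\log m$, because otherwise the stated bound is at least $1$ for a suitable $C$. We reduce to Lemma \ref{lem.core} with a total error of $C\epsilon$.

\medskip\noindent\emph{Step 1: bounding $n$.}
Suppose that $n>n_0:=\epsilon^{-6}$. Discard any identically zero risks. If more than $n_0$ remain, order them by decreasing $\max|Z_i|$. Let $X$ be the sum of the first $n_0$, and put $b=\max|Z_{n_0}|$. Each of these risks has $Q(Z_i,b/2)\le1-p$, so \eqref{eq.conc} gives
\[
Q(X,b)\le C(pn_0)^{-1/2}\le C\epsilon^{5/2}.
\]
Lemma \ref{lem.small} replaces the other risks by a compression of size $1$, with error $C\epsilon$. Hence we may assume that $m<n\le\epsilon^{-6}$. Only this step can introduce a shift or change the total multiplicity, and it is not needed when $n\le m^{6\log m}$.

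\medskip\noindent\emph{Step 2: rounding to a lattice of small rank.}
Now put $s=20\ell^2$ and $t=\lceil1/p\rceil$, so that $st\le m$. Let $\delta\ge0$ be the largest number for which there are $t$ families, on disjoint sets of risks, each of size $s$ and with gap at least $\delta$. Keep these risks unchanged and let $X$ be their sum. We claim that, if $\delta>0$,
\begin{equation}\label{eq.riesz}
Q(X,\delta)\le2(3/4)^s\le2\epsilon^8.
\end{equation}
The probability density $f(\theta)=\sin^2(\pi\delta\theta)/(\pi^2\delta\theta^2)$ has Fourier transform $(1-|y|/\delta)_+$, so $Q(X,\delta)\le2\int f|\phi_X|$. Use \eqref{eq.decay}, H\"older's inequality over the $t$ families, and the elementary bound $e^{-8\|u\|^2}\le\frac34+\frac14\cos2\pi u$. For one of the families $(x_l)$ we obtain
\[
\int f|\phi_X|\le\int f(\theta)\prod_{l=1}^s\Bigl(\frac34+\frac14\cos2\pi\theta x_l\Bigr)\md\theta=(3/4)^s.
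\]
The equality holds because every non-constant term in the expanded product has a frequency of modulus at least $\delta$. This proves \eqref{eq.riesz}.

Among the other risks, build a family with gap greater than $\delta$, adding members until it has size $s$ or cannot be extended. If it reaches size $s$, start another on the unused risks. By the maximality of $\delta$, one of the first $t$ families stops at a size $r<s$. Write it as a vector $x\in\mathbb R^r$. Keep all the risks used so far unchanged; there are at most $2st$ of them.

For every value $z$ of a remaining risk there is a $u(z)\in\{-1,0,1\}^r$ with $|z-\langle u(z),x\rangle|\le\delta$. Take $u(0)=0$, and round each remaining $Z_i$ to $\langle u(Z_i),x\rangle$. This changes any sum of at most $n$ copies of these risks by at most $n\delta$. By \eqref{eq.shift} and \eqref{eq.riesz}, the law of such a sum plus $X$ moves by at most $2n\epsilon^8\le2\epsilon^2$. If $\delta=0$, it does not move at all. It therefore suffices to compress the rounded risks while preserving their total multiplicity. This is trivial if $r=0$, so assume that $r\ge1$.

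\medskip\noindent\emph{Step 3: passing to integers.}
Following \citet{MTT}, for each $u\in\mathbb Z^r\cap[-2n,2n]^r$ impose on $y\in\mathbb R^r$ the condition $\langle u,y\rangle\ge1$, $=0$ or $\le-1$, according to the sign of $\langle u,x\rangle$. The resulting polyhedron contains a multiple of $x$ and contains no line, so it has a vertex. By Cramer's rule, some positive multiple $\bar x$ of this vertex has integer entries of modulus at most $r!(2n)^r$.

As $u$ ranges over $\mathbb Z^r\cap[-n,n]^r$, the map $\langle u,x\rangle\mapsto\langle u,\bar x\rangle$ is well defined and strictly increasing. Replacing $x$ by $\bar x$ therefore preserves the Kolmogorov distance between any two sums of at most $n$ rounded risks.

The risks $\langle u(Z_i),\bar x\rangle$ are $p$-discrete and satisfy the hypotheses of Lemma \ref{lem.core} with $\lambda=C_1\ell^4$, for an absolute integer $C_1$. For a large absolute $C_2$, take
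\[
K=\bigl\lfloor\{mp/(C_2\lambda^5)\}^{1/2}\bigr\rfloor,\qquad D=\bigl\lfloor\log\{m/(C_2\lambda)\}\bigr\rfloor.
\]
Our assumption on $mp$ ensures that $K,D\ge2$ and that the total size, at most $1+2st+Cm/C_2$, does not exceed $m$. Also $K^D\le2^{\ell^2}\le2^\lambda$. The total error is at most $C\epsilon+C\lambda^2K^{2-D}$, and
\[
(D-2)\log K\ge\tfrac12\log m\,\{\log(mp)-C\log\log m\}.
\]
This proves the theorem.\qed

\section{Proofs of Theorem \ref{thm.lower} and Corollary \ref{cor.entropy}}

\subsection{Proof of Theorem \ref{thm.lower}}

We encode a $d$-dimensional random vector in the digits of the total. Its cumulants of order $d$ identify the portfolio.

\medskip\noindent\emph{Step 1: parameters.}
Let $d_0$ be a large absolute even integer. Let $d\ge d_0$ be the least even integer for which
\[
\Omega=\Bigl\{u\in\mathbb Z_{\ge0}^d:\sum_ju_j=d\Bigr\}
\]
has $N:=\binom{2d-1}d\ge md^3$ elements. Minimality and the bounds $4^d/(4d)\le N\le4^d$ give
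\begin{equation}\label{eq.d}
N\le Cmd^3,\qquad2d\le\log m+C\log\log m.
\end{equation}
Only the constants in \eqref{eq.d} and \eqref{eq.Delta} depend on $d_0$.

Let $\kappa_d(q)$ be the $d$th cumulant of $\mathsf{Bernoulli}(q)$. There is a $q\in[p,\min(2p,1/2)]$ with
\begin{equation}\label{eq.kappa}
|\kappa_d(q)|\ge p6^{-d}.
\end{equation}
If $p\le1/4$, note that $\kappa_d(q)/q$ is a polynomial of degree less than $d$ that equals $1$ at $0$. By the extremal property of Chebyshev polynomials, its maximum modulus on $[p,2p]$ is at least $6^{-d}$. If $p>1/4$, take $q=1/2$. Then $2^d|\kappa_d(q)|$ is a tangent number, which is a positive integer because $d$ is even.

\medskip\noindent\emph{Step 2: the portfolios.}
Put $B=\lceil d^5\sqrt{Np}\rceil$ and $G=2B+1$. Define $\beta\in\mathbb Z^d$ by $\beta_j=G^d+G^{j-1}$, and let $b_u=\langle u,\beta\rangle$ for $u\in\Omega$. These amounts lie in $[dG^d,2dG^d]$, so a final rescaling puts them in $[1,2]$. With independent $I_u\sim\mathsf{Bernoulli}(q)$, set
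\[
Y_A=\sum_{u\in A}I_uu,\qquad T_A=\langle Y_A,\beta\rangle=\sum_{u\in A}b_uI_u\qquad(A\subseteq\Omega).
\]
Since $\log N$ and $\log G$ are $\calO(d)$, the pair $(\sum_{u\in A}u,\sum_{u\in A}b_u^2)$ takes at most $2^{Cd^2}$ values. It is therefore constant on a collection $\calA$ of at least $2^{md^3/2}$ sets. For $A\in\calA$, the $Y_A$ have a common mean $\mu$, and the $T_A$ have a common mean and a common variance $\sigma^2$.

Let $\mathcal X$ be the set of integer points $y$ with $|y-\mu|_\infty\le B$. It has at most $G^d$ elements, and $y\mapsto\langle y,\beta\rangle$ is injective on it. Indeed, a difference $z$ of two such points has $|z_j|\le G-1$, so $|\sum_jz_jG^{j-1}|<G^d$. If $\langle z,\beta\rangle=0$, this sum is divisible by $G^d$ and so vanishes, which forces $z=0$.

Put $\xi_A=(Y_A-\mu)/B$. Each coordinate of $Y_A-\mu$ is a sum of independent centred terms bounded by $d$, with variance at most $2d^2Np$. As $Np\ge1$, Bernstein's inequality gives $\Prob{|\xi_A|_\infty>r}\le2de^{-rd^4/2}$ for $r\ge1$. Hence
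\begin{equation}\label{eq.tail}
\E\bigl[|\xi_A|_\infty^d\,1\{Y_A\notin\mathcal X\}\bigr]\le\sum_{r=1}^\infty2d(r+1)^de^{-rd^4/2}\le\tau:=e^{-d^3}.
\end{equation}

\noindent\emph{Step 3: separation.}
Take distinct $A,A'\in\calA$ and put $\Delta=\rho(T_A,T_{A'})$. By injectivity and \eqref{eq.tail},
\[
|\Prob{Y_A=y}-\Prob{Y_{A'}=y}|\le2\Delta+\tau\qquad(y\in\mathcal X).
\]
Corresponding mixed moments of $\xi_A$ and $\xi_{A'}$ of order at most $d$ therefore differ by at most $G^d(2\Delta+3\tau)$, and each has modulus at most $2$. A joint cumulant of order $d$ is a sum over at most $d^d$ partitions, in which a partition with $r$ blocks contributes $\pm(r-1)!$ times a product of $r$ moments. Thus corresponding cumulants of order $d$ of $Y_A$ and $Y_{A'}$ differ by at most
\begin{equation}\label{eq.cum}
(2d^2BG)^d(2\Delta+3\tau).
\end{equation}

On the other hand, the cumulant of $Y_A$ with multi-index $\alpha$, $|\alpha|=d$, is $\kappa_d(q)\sum_{u\in A}u^\alpha$. The monomials $u^\alpha$ span all functions on $\Omega$. To see this, note that for $v\in\Omega$ the polynomial $\prod_j\binom{u_j}{v_j}$ has degree $d$ and is the indicator of $v$ on $\Omega$. It can be made homogeneous using $\sum_ju_j/d=1$.

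So, for some $\alpha$, the integers $\sum_{u\in A}u^\alpha$ and $\sum_{u\in A'}u^\alpha$ differ. Comparing \eqref{eq.kappa} with \eqref{eq.cum} gives
\[
2\Delta+3\tau\ge3\Delta_0,\qquad\text{where }\Delta_0:=\tfrac13p(12d^2BG)^{-d}.
\]
Since $1/p\le N\le4^d$, we have $\Delta_0\ge2^{-Cd^2}\ge3\tau$. Hence $\Delta\ge\Delta_0$. By \eqref{eq.d},
\begin{equation}\label{eq.Delta}
\log(1/\Delta_0)\le\log(3m)+d\log(Cd^{15}mp)\le\tfrac12\log m\,\{\log(mp)+C\log\log m\}.
\end{equation}
Thus $\Delta_0>2\epsilon$ if the constant in the theorem is large enough.

Both totals are integer valued, so their distribution functions are constant, and differ by at least $\Delta_0$, on some interval $[x,x+1)$. Also $\sigma\le2dG^d\sqrt{2Np}\le G^{d+1}\le1/\Delta_0$. After standardisation, this interval has length at least $\Delta_0$. The L\'evy distance is therefore at least $\Delta_0$, which proves (i).

\medskip\noindent\emph{Step 4: counting compressions.}
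Suppose that every $T_A$, $A\in\calA$, has a compression $a+T_w$ of size $m$ with error less than $\Delta_0/2$. Regard $w$ as indexed by $\Omega$. By Step 3, different sets $A$ have different pairs $(a,w)$.

The total $T_A$ lies in $\{0,\dots,W\}$, where $W=2dNG^d$, and has an atom of mass at least $(1-\tau)G^{-d}>\Delta_0$. Then $a+T_w$ has an atom at the same point, so $a$ is an integer. Moreover, $a+T_w\in[0,W]$ with probability more than $1/2$. This interval contains every median of $a+T_w$, which leaves at most $W+1$ choices of $a$ for each $w$.

It also follows that $T_w$ has an atom of mass at least $1/(2W+2)$, so \eqref{eq.conc} gives $\sum_uw_u\le CW^2/p$. The number of possible pairs is at most
\[
(W+1)(CNW^2/p)^m\le2^{Cmd^2}<|\calA|.
\]
This contradiction proves (ii).\qed

\subsection{Proof of Corollary \ref{cor.entropy}}

Put $L=\log(1/\epsilon)$. For fixed $p$, the bounds in Theorems \ref{thm.upper} and \ref{thm.lower} both cross $\epsilon$ at $\log m=\sqrt{2L}+\calO(\log L)$. This gives the assertion for $m(\epsilon)$ and the lower bound for $\mathcal N(\epsilon)$.

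For the upper bound, scale a portfolio to have variance $1$. Consider the centred sum of the risks with $b_i\le\epsilon^3$, and let $v$ be its variance. It is within L\'evy distance $C\epsilon$ of $\mathsf N(0,v)$, by the Berry--Esseen theorem if $v\ge\epsilon^4$ and by Chebyshev's inequality otherwise.

There are at most $2\epsilon^{-6}/p$ other risks, each with $b_i\le\sqrt{2/p}$. Compress them with error $\epsilon$ by Theorem \ref{thm.upper}. Here $m^{6\log m}\ge\epsilon^{-12}$, so for small $\epsilon$ the total multiplicity is preserved. The L\'evy distance is subadditive over independent sums, so the standardised total is within $C\epsilon$ of a normal variable plus $m$ scaled binomial variables.

The $3m+2$ parameters of this sum are bounded in modulus by $\epsilon^{-7}$. Rounding all but the multiplicities down to multiples of $\epsilon^9$ moves the law by at most $C\epsilon$. Hence $\log\mathcal N(C\epsilon)\le CmL$.\qed

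\section{Proofs of Theorem \ref{thm.rare} and Propositions \ref{prop.smooth} and \ref{prop.moments}}

\subsection{Proof of Theorem \ref{thm.rare}}

For the upper bound we may assume that $m$ is large. Put $m'=\lfloor m/3\rfloor$ and $p=4(\log m')^C/m'\le1/2$, with $C$ as in Theorem \ref{thm.upper}. That theorem compresses any $p$-discrete portfolio to size $m'$ with error at most $1/m'\le p$. This deals with the risks that have $p\le p_i\le1-p$. Those with $p_i>1-p$ are handled by considering $b_i-Z_i$. It remains to compress a portfolio with all $p_i<p$ to size $m'$, with error $Cp$.

Write $\Pi(r)=\sum_ib_iN_i$, where the $N_i\sim\mathsf{Poisson}(r_i)$ are independent. We use two facts.
\begin{enumerate}
\item[(a)] If every claim probability in a fixed-amount portfolio is at most $p$, then replacing each Bernoulli variable by a Poisson variable with the same mean moves the total by at most $Cp$ in $\rho$. This is a theorem of \citet{Zaitsev}; see also \citet[Theorem 1]{GZ}.
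\item[(b)] Given rates $r_i\ge0$ and units $u_i\in(0,p]$, there are rates $r_i'\in u_i\mathbb Z_{\ge0}$, vanishing wherever $r_i$ does, such that $\rho(\Pi(r),\Pi(r'))\le p$.
\end{enumerate}
To prove (b), go through the indices with $r_i>0$ in decreasing order of $b_i$. At each one, round down to a multiple of $u_i$ and carry the remainder to the next. The measures $\nu=\sum_ir_i\delta_{b_i}$ and $\nu'=\sum_ir_i'\delta_{b_i}$ then satisfy
\[
\nu'(x,\infty)\le\nu(x,\infty)\le(\nu'+p\delta_{\max_ib_i})(x,\infty)\qquad(x\ge0).
\]
A compound Poisson variable with jump measure $\nu$ can be generated by summing the generalised inverse of $x\mapsto\nu(x,\infty)$ over the points of a unit-rate Poisson process. The three corresponding laws are therefore stochastically ordered. The outer two are within $1-e^{-p}\le p$ of each other, which proves (b).

Now apply (a), then (b) with all units equal to $p$, and then (a) in reverse. This approximates $T$ to within $Cp$ by a portfolio of copies of the risks $b_i\,\mathsf{Bernoulli}(p)$. Compress that portfolio to size $m'$ by Theorem \ref{thm.upper}. Finally apply (a), then (b) with units $p_i$, and then (a) in reverse. The result is a compression of the original portfolio, of size $m'$ and error $Cp$.

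For the lower bound, take $n=m+1$, all $p_i=1/n$, and amounts that are linearly independent over $\mathbb Q$. Then $T$ has atoms of mass at least $1/(en)$ at $0$ and at every $b_i$. A compression with error less than $1/(2en)$ must have atoms at all these points. But the differences between its atoms lie in the rational span of the retained amounts, so all $n$ amounts must be retained.\qed

\subsection{Proof of Proposition \ref{prop.smooth}}

Order the risks by decreasing $b_i$, and put $n_0=\lceil\epsilon^{-6}\rceil$. If $n>n_0$, the second inequality in \eqref{eq.conc} shows that the sum $X$ of the first $n_0$ risks has $Q(X,b_{n_0})\le C(pn_0)^{-1/2}$. By Lemma \ref{lem.small} we may therefore assume that $n\le n_0$.

Put $\theta_0=1/240$ and $h=\lceil2\ln(1/\epsilon)/(p\theta_0^2)\rceil$; we may assume that $n>h$. Keep the first $h$ risks unchanged, now writing $X$ for their sum, and scale so that $b_h=1$. Then $|\phi_X|\le\epsilon^2$ on $[\theta_0,\infty)$, and \eqref{eq.conc} gives $Q(X,\epsilon)\le C\epsilon$.

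On $[0,\theta_0]$, apply Lemma \ref{lem.taylor} to $Y_i=\theta Z_i$, $i>h$, with $K=2$ and $k=1+\lceil2\log(1/\epsilon)\rceil$. The $P_i$ are polynomials in $\theta$ of degree at most $k$. Lemma \ref{lem.match}(ii), with $\tau=\epsilon^2$, retains at most $C\log^2(1/\epsilon)$ of these risks. Altogether,
\[
|\phi_T(\theta)-\phi_{T_w}(\theta)|\le\min(2\epsilon^2,4\pi n\theta)\qquad(\theta\ge0).
\]
Add an independent $\mathsf N(0,\epsilon^4)$ variable to both totals. By \eqref{eq.shift}, each law moves by at most $Q(X,\epsilon)+\epsilon^2\le C\epsilon$. By Fourier inversion, the distance between the smoothed laws is at most
\[
C\int_0^\infty\min(\epsilon^2,n\theta)e^{-2\pi^2\epsilon^4\theta^2}\frac{\md\theta}\theta\le C\epsilon^2\log(1/\epsilon)\le C\epsilon,
\]
as required.\qed

\subsection{Proof of Proposition \ref{prop.moments}}

The first portfolio has amounts $b_i=J+i$, $0\le i\le J$. Its total takes at most $2(J+1)^2$ values, so it has an atom of mass at least $1/\{2(J+1)^2\}$.

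For small $\tau\ne0$, let the second portfolio have as amounts the roots $b_i(\tau)$ of $\prod_i(x-b_i)=\tau$, which are real and positive. By Newton's identities, the first $J$ power sums of the amounts are unchanged. So are the first $J$ cumulants, and hence moments, of the total.

We have $|b_i'(0)|=1/\{i!(J-i)!\}$. For $1\le i\le J/3$, each of these numbers is at least twice its predecessor, so the derivatives with $0\le i\le J/3$ are dissociated. For small $\tau\ne0$ the corresponding amounts $b_i(\tau)$ are dissociated too. Every atom of the second total therefore has mass at most $2^{-J/3}$. The Kolmogorov distance is at least half the difference between the two largest atom masses, which exceeds $1/(5J^2)$ for large $J$.\qed

\end{document}
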